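\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=red,urlcolor=blue,citecolor=blue]{hyperref}
\biboptions{authoryear}

\def\S{\mathcal{S}}
\def\E{\mathcal{E}}
\def\Pr{\mathbb{P}}
\def\Ex{\mathbb{E}}
\def\Ind{\mathbb{I}}
\def\Var{\operatorname{Var}}
\def\eps{\varepsilon}
\def\tmin{t^{\rm min}}
\def\tmax{t^{\rm max}}
\def\tobs{t^{\rm obs}}
\def\qmax{Q^{\rm max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[theorem]
\newtheorem{proposition}{Proposition}[theorem]
\newtheorem{corollary}{Corollary}[theorem]
\newdefinition{remark}{Remark}[theorem]
\newproof{proof}{Proof}
\newproof{proofmain}{Proof of Theorem \ref{th: main}}
\newproof{proofcor}{Proof of Corollary \ref{cor: typical}}

\begin{document}
\journal{}

\begin{frontmatter}

\title{The worst-case rate of convergence of Rao and Teh's algorithm for Markov jump processes}
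\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sampler of \citet{RT13} for hidden Markov jump processes was shown to be geometrically ergodic by \citet{MN15}. We find the exact order of its worst-case spectral gap, jointly in the spacing $\Delta$ of the observations and the uniformization rate $\lambda\leq1/\Delta$. If the graph of transitions has diameter $D$, the gap is at least of order $\lambda^D\Delta^{3D-1}$ or $\lambda^D\Delta^{3D-2}$, according to a simple property of the graph, and of order $\lambda^2\Delta^2$ if there are two states. This holds for any number of observations and any likelihoods, and gives a total variation bound from every possible initial trajectory. The order is attained for every irreducible intensity matrix with symmetric support, in particular for every reversible one. For such matrices it is also attained almost surely by long records simulated from the model with suitable Gaussian noise.
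\end{abstract}

\end{frontmatter}

\section{Introduction}

A Markov jump process (MJP) is a standard model for a system which switches between finitely many states in continuous time. Often only noisy measurements at isolated moments are available, and the trajectory has to be sampled from its posterior distribution. Exact methods \citep{FS06,HS09} rely on exponentials or powers of matrices. The Gibbs sampler of \citet{RT13} avoids them by alternately inserting virtual jumps and resampling the states.

\citet{MN15} proved that this sampler is geometrically ergodic if the intensity matrix $Q$ is irreducible and the uniformization rate $\lambda$ exceeds all exit rates. \citet{MN17} extended the result to inhomogeneous processes and to continuous time Bayesian networks, and \citet{ZR21} proved geometric ergodicity of a related sampler which also updates parameters. These results are qualitative. They rest on drift and minorization conditions whose constants depend on the data, and they do not say how slow the algorithm can be, or how much is gained by increasing $\lambda$.

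We answer both questions. Let the observations be at least $\Delta$ apart. We define an explicit monomial $\kappa$ in $\lambda$ and $\Delta$, with exponents read off the graph of $Q$, and prove convergence at rate $1-c\kappa$. The constant $c$ does not depend on the number of observations, their likelihoods or the length of the time interval. If $Q$ has symmetric support, we construct data for which no rate below $1-C\kappa$ is possible. For other $Q$ the convergence bound remains valid, but we do not claim that it is optimal.

The proof builds on several known ideas. Two independent copies of a Markov field can be exchanged on a cluster of disagreements \citep{vdB93}. \citet{CRV11} used disagreement percolation to prove Poincar\'e inequalities, and a reduction to single clusters like our Lemma~\ref{lem: swap} appears in \citet{GS26}. We cross a cluster from left to right along a canonical path encoded by the complementary configuration \citep{JS89,BKMP05}, with weighted steps in the spirit of \citet{DS91}. What gives the exact exponents is the choice of the steps and of their weights, together with Lemma~\ref{lem: meet}, which bounds the expected weight of a cluster by an absolute constant.

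Sections~\ref{sec:mjp} and~\ref{sec:rao} describe the model and the sampler. Section~\ref{sec:main} contains the theorem and its proof. We write $[i:j]=\{i,\ldots,j\}$.

\section{Hidden Markov jump processes}\label{sec:mjp}

Let $X$ be a right continuous, homogeneous MJP on $[\tmin,\tmax]$ with values in a finite set $\S$, $|\S|\geq2$. It has initial distribution $\nu$ and intensities $Q(s,s')$, $s\neq s'$. Put $Q(s)=\sum_{s'\neq s}Q(s,s')$, $Q(s,s)=-Q(s)$ and $\qmax=\max_sQ(s)$. The set of jump times of $X$ is $J(X)$. The evidence $Y=(Y_1,\ldots,Y_k)$ is collected at fixed times $\tobs_1<\cdots<\tobs_k$ in $[\tmin,\tmax]$ and has likelihood
\[
L(Y|X)=\prod_{j=1}^kL_j(Y_j|X(\tobs_j)).
\]
The factors may vanish, so exact observations are allowed. We assume only that $Y$ has positive marginal likelihood. The posterior $\Pi$ gives a trajectory with successive states $s_0,\ldots,s_h$ the density
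\begin{equation}\label{eq: density}
p(X|Y)\propto\nu(s_0)\prod_{i=1}^hQ(s_{i-1},s_i)\,
\exp\Big(-\int_{\tmin}^{\tmax}Q(X(t))\,{\rm d}t\Big)L(Y|X)
\end{equation}
with respect to counting measure for the states and Lebesgue measure for the ordered jump times.

By \emph{data} we mean the time interval, $\nu$, the times $\tobs_j$ and the functions $L_j(Y_j|\cdot)$. The data are \emph{$\Delta$-separated} if distinct elements of $\{\tmin,\tobs_1,\ldots,\tobs_k,\tmax\}$ are at least $\Delta$ apart. Any data have this property for all small $\Delta$.

We assume that $Q$ is irreducible. Let $d(a,b)$ be the least number of jumps needed to get from $a$ to $b$, and let $D=\max_{a,b}d(a,b)$. We say that $Q$ has \emph{symmetric support} if $Q(a,b)>0$ implies $Q(b,a)>0$. We say that $Q$ has a \emph{far edge} if there are states $a,b,b'$ with
\[
Q(b,b')>0,\qquad d(b,a)=d(a,b')=D.
\]
Let $r=2D-1$ if $Q$ has a far edge, and $r=2D-2$ otherwise. If $|\S|=2$ then $D=1$ and $r=0$. If $|\S|\geq3$ then $r\geq D$, because a complete graph on three or more vertices has a far edge.

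\section{Uniformization and Rao and Teh's algorithm}\label{sec:rao}

Fix $\lambda>\qmax$. Uniformization \citep{Jen53} generates the prior law of $X$ from a Poisson process $T$ of intensity $\lambda$ and an independent Markov chain $S$, the skeleton, with initial distribution $\nu$ and transition matrix $P=I+Q/\lambda$. The skeleton makes one step at each point of $T$. The points at which it stays put are the virtual jumps. Given $X$, they form a Poisson process of intensity $\lambda-Q(X(t))$, whether or not we also condition on $Y$. Given $T$ and $Y$, the skeleton is a hidden Markov chain, which can be drawn by forward filtering and backward sampling. Algorithm~\ref{alg: RT} alternates these two conditional distributions.

\begin{algorithm}
\caption{One transition of Rao and Teh's sampler.}\label{alg: RT}
\begin{algorithmic}
\STATE {\bf input:} a trajectory $X$ with $p(X|Y)>0$.
\STATE (V) Draw a Poisson process $V$ of intensity $\lambda-Q(X(t))$ and put $T=J(X)\cup V$.
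\STATE (S) Draw a skeleton $S$ from $p(S|T,Y)$.
\RETURN the trajectory $X'$ determined by $(T,S)$.
\end{algorithmic}
\end{algorithm}

Let $X_0,X_1,\ldots$ be the resulting chain and $A$ its kernel. As for every two-component Gibbs sampler, $A$ is a nonnegative self-adjoint operator on $L^2(\Pi)$, and its norm $\gamma_*$ on functions of mean zero is the squared maximal correlation of $X$ and $T$ \citep{LWK94}. Thus the spectral gap is
\begin{equation}\label{eq: gap}
1-\gamma_*=\inf_f\frac{\Ex\Var(f(X)|T)}{\Var f(X)}=\inf_g\frac{\Ex\Var(g(T)|X)}{\Var g(T)},
\end{equation}
where $X\sim\Pi$, $T$ is produced by stage (V), and the infima are over bounded functions with positive variance.

\section{Main result}\label{sec:main}

Define
\[
\kappa=\begin{cases}(\lambda\Delta)^2&\text{if }|\S|=2,\\ (\lambda\Delta)^D\Delta^r&\text{if }|\S|\geq3.\end{cases}
\]

\begin{theorem}\label{th: main}
Let $Q$ be irreducible and $\lambda_0>\qmax$. There are constants $c,C>0$, depending only on $Q$ and $\lambda_0$, such that the following holds for all $\lambda\geq\lambda_0$ and $0<\Delta\leq1/\lambda$.
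\begin{itemize}
\item[(a)] For all $\Delta$-separated data, $1-\gamma_*\geq c\kappa$. Moreover, for every $X$ with $p(X|Y)>0$ and every $m$,
\[
\Vert A^m(X,\cdot)-\Pi\Vert_{\rm tv}\leq(1-c\kappa)^mM(X),
\]
where, with $h=|J(X)|$,
\[
M(X)=2h+\Big(\frac{h!}{p(X|Y)}\Big)^{1/2}\Big(\frac{\lambda}{c\kappa}\Big)^{h/2}.
\]
\item[(b)] If $Q$ has symmetric support, there are $\Delta$-separated data for which $1-\gamma_*\leq C\kappa$. For these data, a bound $\Vert A^m(X,\cdot)-\Pi\Vert_{\rm tv}\leq\gamma^mM'(X)$ with finite $M'$ can hold for all $m$ and $\Pi$-almost all $X$ only if $\gamma\geq1-C\kappa$.
\end{itemize}
\end{theorem}

Taking $\lambda_0=\lambda$ and $\Delta$ small in (a) recovers the theorem of \citet{MN15}. The slow convergence in (b) also occurs for data generated by the model.

\begin{corollary}\label{cor: typical}
In the setting of Theorem~\ref{th: main}(b), let an MJP with intensities $Q$ be observed at times $0,\Delta,2\Delta,\ldots$, conditionally independently and through the same kernel. Assume that, given any hidden state, the normalized vector $(L_j(Y_j|s))_{s\in\S}$ has full support in the simplex. Then almost surely, for all large $k$, the sampler for the first $k$ observations on $[0,(k-1)\Delta]$ satisfies
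$c\kappa\leq1-\gamma_*\leq2C\kappa$.
\end{corollary}

The assumption holds, for instance, if $Y_j\in\mathbb{R}^{\S}$ is the indicator vector of the hidden state plus standard Gaussian noise. The corollary does not say how large $k$ must be.

\begin{remark}
Let $|\S|\geq3$. If all transitions are allowed, the worst-case gap is of order $\lambda\Delta^2$. For a birth and death process it is of order $\lambda^{|\S|-1}\Delta^{3|\S|-5}$. \citet{RT13} chose $\lambda=2\qmax$ after experiments in which the linear cost of a larger $\lambda$ outweighed the benefit. In the worst case the gap grows like $\lambda^D$ all the way up to $\lambda=1/\Delta$, which is faster than linearly when $D\geq2$.
\end{remark}

We now fix the notation for the proof. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $Q$ and $\lambda_0$. A change of the unit of time multiplies $\kappa$ by a constant and leaves $\lambda^h/p(X|Y)$ unchanged, so we assume $\lambda_0=1$. Then
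\[
\Delta\leq\eps:=\lambda\Delta\leq1,\qquad\kappa\leq\eps^D.
\]

Choose $\tmin=\tau_0<\cdots<\tau_n=\tmax$, including all the observation times, with $\delta_l=\tau_l-\tau_{l-1}\in[\Delta,2\Delta]$. We call $\tau_l$ \emph{site} $l$ and $(\tau_{l-1},\tau_l]$ \emph{cell} $l$. Let $Z_l=X(\tau_l)$. Under $\Pi$, the sequence $Z$ is a Markov chain with law
\begin{equation}\label{eq: pi}
\pi(z)\propto\prod_{l=0}^n\phi_l(z_l)\prod_{l=1}^nK_l(z_{l-1},z_l),\qquad K_l=\exp(\delta_lQ),
\end{equation}
where the functions $\phi_l\geq0$ come from $\nu$ and the likelihood. A \emph{configuration} is a sequence $z$ with $\pi(z)>0$. Since $K_l>0$, the configurations form a product set. Write
\[
d_l(z)=d(z_{l-1},z_l),\qquad\pi_l(a,b)=\Pr(Z_{l-1}=a,Z_l=b).
\]

Put $q=(1+\qmax)/2$ and $\theta=\lambda-q\asymp\lambda$. Split $V$ into conditionally independent Poisson processes $V^0$ and $V^1$ of intensities $q-Q(X(t))$ and $\theta$, and let $U=J(X)\cup V^0$. Then $T=U\cup V^1$, and $V^1$ is independent of $(X,U)$. Hence
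\begin{equation}\label{eq: form}
\E(g):=\Ex\Var(g(T)|U)=\Ex\Var(g(T)|X,U)\leq\Ex\Var(g(T)|X).
\end{equation}
Let $U_l$ and $V^1_l$ be the parts of $U$ and $V^1$ in cell $l$. Let $N_l=|U_l|+|V^1_l|$ and $N=(N_1,\ldots,N_n)$.

The set $U$ uniformizes $X$ at rate $q$, with skeleton matrix $\bar P=I+Q/q$. So, given $Z=z$, the sets $U_l$ are independent, and $U_l$ has density proportional to $\bar P^{|U_l|}(z_{l-1},z_l)$ with respect to the Poisson process of intensity $q$ on cell $l$. The matrix $\bar P$ is irreducible and has a positive diagonal, so uniformly in $m$
\begin{equation}\label{eq: powers}
\bar P^m(a,b)\asymp\Ind(m\geq d(a,b)).
\end{equation}
Summing the Poisson weights we obtain
\begin{gather}
K_l(a,b)\asymp\Delta^{d(a,b)},\label{eq: K}\\
\Pr(|U_l|=d_l(z)\,|\,Z=z)^{-1}\leq1+O(\Delta),\label{eq: minimal}\\
\Pr(N_l\geq d_l(z)+s\,|\,Z=z)\lesssim\eps^s\qquad(s\in[0:D]).\label{eq: excess}
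\end{gather}
To avoid boundary cases we add fictitious sites $-1$ and $n+1$, at which all configurations take a common value. For the fictitious cells $l=0,n+1$ we set $K_l=1$, $N_l=0$ and all distances equal to zero.

Four lemmas prepare the proof of (a). The first one deals with fluctuations inside the cells.

\begin{lemma}\label{lem: cell}
For every bounded $g$ we have $\Ex\Var(g(T)|Z)\lesssim\eps^{-1}\E(g)$. If $g$ depends only on $N$, then $\Ex\Var(g|Z)\lesssim\E(g)$.
\end{lemma}

\begin{proof}
Condition on $Z$. Each assertion then bounds a maximal correlation, that of $U$ with $T$ or with $N$. For independent pairs of random elements, the maximal correlation between the vectors of first and of second components is the largest of the individual maximal correlations \citep{Wit75}. So it suffices to treat a single cell, whose index we drop. Let $d=d_l(z)$, $\mu=q\delta$ and $\mu'=\theta\delta\asymp\eps$. Let $\Pr_0$ be the law of the Poisson process of intensity $q$ on the cell, and $B=\{|U|\geq d\}$. By \eqref{eq: powers}, replacing the law of $U$ by $\Pr_0(\cdot|B)$ changes both sides only by bounded factors. We make this replacement.

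Let $u$ be an independent uniform point of the cell and $\partial F(U)=F(U\cup\{u\})-F(U)$. For bounded $F$,
\begin{equation}\label{eq: poisson}
\mu\,\Ex_u(\Ex_0\partial F)^2\leq\Var_0F\leq\mu\,\Ex_u\Ex_0(\partial F)^2,
\end{equation}
see \citet[Theorem 1.1 and (1.8)]{LP11}. Put $G(U)=\Ex(g(U\cup V^1)|U)$. The left inequality, applied to the process $V^1$, gives
\[
\mu'\,\Ex((\partial G)^2|B)\leq\E(g).
\]
Let $F=G$ on $B$ and $F=\Ex_0(G\,|\,|U|=d)$ off $B$. Then $\partial F=0$ when $|U|<d-1$. Since $\mu\Pr_0(|U|=d-1)=d\,\Pr_0(|U|=d)$, the right inequality gives
\[
\Pr_0(B)\Var(G|B)\leq\Var_0F\leq\mu\Pr_0(B)\Ex((\partial G)^2|B)+d\,\Pr_0(|U|=d)\Var(G\,|\,|U|=d).
\]
If $g$ depends only on $N$, the last variance is zero. In general it is at most $2d\,\Ex((\partial G)^2\,|\,|U|=d)$ by the Efron--Stein inequality, because a point can be replaced by first adding the new one and then deleting the old one. Therefore
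\[
\Var g=\E(g)+\Var(G|B)\leq\Big(1+\frac{\mu+2d^2}{\mu'}\Big)\E(g),
\]
and the term $2d^2$ is absent for functions of $N$. Since $\mu/\mu'=q/\theta\lesssim1$, both assertions follow.
\end{proof}

For the next lemma, fix a bounded function $g$ of $N$ and put $f(z)=\Ex(g|Z=z)$. Under $\Pr(\cdot|Z=z)$ the counts $N_l$ are independent. Under this measure define
\[
\xi_l=\Ex(g|N_l,\ldots,N_n)-\Ex(g|N_{l+1},\ldots,N_n),\qquad v_l(z)=\Ex\xi_l^2,
\]
with $\xi_0=\xi_{n+1}=0$. By orthogonality,
\begin{equation}\label{eq: v}
\sum_lv_l(z)=\Var(g|Z=z).
\end{equation}

Let $\ell=\lceil1/\Delta\rceil$, and let $0\leq i<j\leq n+1$ with $j-i\leq2\ell$. Configurations $z,z'$ form an \emph{$(i,j)$-move} if each is constant on the sites $[i:j-1]$ and they agree elsewhere. Let $H(z,z')$ be the expectation of $g$ when the counts are independent,
\[
N_l=\max\{d_l(z),d_l(z')\}+|V^1_l|\qquad\text{for }l\in[i:j],
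\]
and the other counts have their law given $Z=z$. Note that $H(z,z')=H(z',z)$.

\begin{lemma}\label{lem: move}
If $z,z'$ form an $(i,j)$-move and $e=(d_i(z')-d_i(z))_+$, then
\[
(f(z)-H(z,z'))^2\lesssim\eps^{-D}\Big(\eps^{-e}v_i(z)+\sum_{l=i+1}^jv_l(z)\Big).
\]
\end{lemma}

\begin{proof}
We work under $\Pr(\cdot|Z=z)$. For $l\in[i:j]$ let $R_l=R_l(N_l)$ be the density of the modified law of $N_l$, and let $e_l=(d_l(z')-d_l(z))_+\leq D$. For a fictitious cell $R_l=1$. For any other cell, the law of $N_l$ dominates $\Pr(|U_l|=d_l(z))$ times the law of $d_l(z)+|V^1_l|$. By \eqref{eq: minimal},
\begin{align*}
\Ex R_l^2&\leq(1+O(\Delta))\sum_{s\geq0}\frac{\Pr(|V^1_l|=s)^2}{\Pr(|V^1_l|=s+e_l)}\\
&=(1+O(\Delta))\,(\theta\delta_l)^{-e_l}\,\Ex\prod_{m=1}^{e_l}(|V^1_l|+m).
\end{align*}
This is always $O(\eps^{-e_l})$. For $i<l<j$ we have $e_l=0$, so it is $1+O(\Delta)$. Since $j-i\lesssim1/\Delta$, the product $R=R_{i+1}\cdots R_j$ satisfies $\Ex R^2\lesssim\eps^{-D}$ and $\Ex(R_iR)^2\lesssim\eps^{-e-D}$.

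Now $H(z,z')-f(z)=\sum_l\Ex(\xi_lR_iR)$. The terms with $l<i$ vanish by the martingale property, and those with $l>j$ by independence. For $l>i$ the factor $R_i$ integrates to one. Thus
\[
H(z,z')-f(z)=\Ex(\xi_iR_iR)+\Ex((\xi_{i+1}+\cdots+\xi_j)R),
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

A \emph{run} of two configurations $x,y$ is a maximal interval of sites on which they differ. If $I$ is a run, we write $(x^I,y^I)$ for the pair obtained by exchanging $x$ and $y$ on $I$.

\begin{lemma}\label{lem: swap}
Let $x,y$ be independent copies of a Markov chain indexed by the sites. For every interval $I$, the map $(x,y)\mapsto(x^I,y^I)$ preserves probability on the event that $I$ is a run. For every function $f$,
\[
\Var f(x)\leq\frac12\,\Ex\sum_{I\text{ a run}}(f(x)-f(x^I))^2.
\]
\end{lemma}

\begin{proof}
The chains agree at the sites adjacent to a run, so the exchange only permutes the factors of their joint probability. Condition on the orbit $\mathcal O$ of $(x,y)$ under all such exchanges. Then $x$ is uniform on a discrete cube with one coordinate for each run, and $y$ is the opposite vertex. By the Poincar\'e inequality on the cube,
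\[
\Ex((f(x)-f(y))^2|\mathcal O)\leq4\Var(f(x)|\mathcal O)\leq\sum_I\Ex((f(x)-f(x^I))^2|\mathcal O).
\]
The expectation of the left side is $2\Var f(x)$.
\end{proof}

Runs can be very long when $\Delta$ is small. The next lemma gives a way of measuring their length under which they are short on average, even if one of the two configurations is arbitrary.

\begin{lemma}\label{lem: meet}
Fix a configuration $z$ and a site $s$. Let $\bar Z\sim\pi$ and $\beta=\min\{l\geq s:\bar Z_l=z_l\}$. Then
\[
\Ex\Big(\sum_{s<l<\beta}\big[\pi_l(z_{l-1},\bar Z_l)+\pi_l(\bar Z_{l-1},z_l)\big]\,\Big|\,\bar Z_0,\ldots,\bar Z_s\Big)\leq3.
\]
The same holds with the order of the sites reversed.
\end{lemma}

\begin{proof}
Let $Z\sim\pi$ be independent of $\bar Z$. All probabilities below are conditional on $\bar Z_0,\ldots,\bar Z_s$. The left side is the expected number of $l$ with $s<l<\beta$ such that
\[
(Z_{l-1},Z_l)=(z_{l-1},\bar Z_l)\qquad\text{or}\qquad(Z_{l-1},Z_l)=(\bar Z_{l-1},z_l).
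\]
Let $\sigma_1$ be the first $l\geq s$ with $Z_l=\bar Z_l$. Let $\sigma_m'$ be the first $l>\sigma_m$ with $Z_l=z_l$, and let $\sigma_{m+1}$ be the first $l>\sigma'_m$ with $Z_l=\bar Z_l$. Since $\bar Z_l\neq z_l$ for $s\leq l<\beta$, every index of the first kind is some $\sigma_m$ and every index of the second kind is some $\sigma'_m$.

After the stopping time $\sigma_m$, the chains $Z$ and $\bar Z$ evolve independently from the same state with the same transition matrices. On $\{\sigma_m<\beta\}$, the event $\sigma'_m<\beta$ means that $Z$ hits $z$ strictly before $\bar Z$ does. By symmetry its conditional probability is at most $1/2$. So $\Pr(\sigma_m<\beta)\leq2^{1-m}$ and $\Pr(\sigma'_m<\beta)\leq2^{-m}$, and these bounds sum to $3$. The reversed sequence is also a Markov chain, which gives the last assertion.
\end{proof}

We can now bound the spectral gap from below.

\begin{proposition}\label{pr: gap}
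For all $\Delta$-separated data, $1-\gamma_*\gtrsim\kappa$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to the counts.} We will show that for bounded functions $g$ of $N$, and $f(z)=\Ex(g|Z=z)$,
\begin{equation}\label{eq: goal}
\Var f(Z)\lesssim\kappa^{-1}\,\Ex\Var(g|Z).
\end{equation}
This suffices. Indeed, let $g$ be any bounded function of $T$, and put $\bar g=\Ex(g|N)$ and $G=\Ex(g|U)$. Given $Z$ and all the numbers $|U_l|,|V^1_l|$, the points of $U$ and $V^1$ are independent and uniform in their cells. Hence $\Ex(g|Z)=\Ex(\bar g|Z)$. For the same reason, the conditional expectation of $g-G$ given these numbers is $\bar g$ minus a function of $(|U_l|)_l$. By Jensen's inequality, $\E(\bar g)\leq\Ex(g-G)^2=\E(g)$. Lemma~\ref{lem: cell} and \eqref{eq: goal} now give
\[
\Var g=\Ex\Var(g|Z)+\Var\Ex(\bar g|Z)\lesssim\eps^{-1}\E(g)+\kappa^{-1}\E(\bar g)\lesssim\kappa^{-1}\E(g),
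\]
and the proposition follows from \eqref{eq: gap} and \eqref{eq: form}.

\emph{Step 2: the paths.} Let $x,y\sim\pi$ be independent and let $I=[\alpha:\beta-1]$ be one of their runs. For $l\in[\alpha:\beta]$ let $z^l$ equal $y$ on the sites $[\alpha:l-1]$ and $x$ elsewhere. Thus $z^\alpha=x$ and $z^\beta=x^I$. We select some cells $l\in[\alpha:\beta]$, called \emph{cuts}, and give them weights $w_l>0$.
\begin{itemize}
\item The \emph{end cuts} are $\alpha$ and $\beta$. They have weight $1$.
\item A cell $\alpha<l<\beta$ with $d_l(x)+d_l(y)>0$ is a \emph{jump cut}. It has weight $\pi_l(x_{l-1},y_l)$.
\item Partition the integers, once and for all, into blocks of $\ell$ consecutive ones. Consider a block $B\subset[\alpha+1:\beta-1]$ with no jump cut. At both ends of all its cells we have $x=a$ and $y=b$, for some $a\neq b$. Let $w=\sum_{l\in B}\pi_l(a,b)$. At least $\ell/2$ cells of $B$ satisfy $\pi_l(a,b)\leq2w/\ell$. One of them, chosen uniformly at random, is a \emph{quiet cut}. It has weight $w$.
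\end{itemize}
The total weight of the cuts is at most
\[
W=2+\sum_{\alpha<l<\beta}\big[\pi_l(x_{l-1},y_l)+\pi_l(y_{l-1},x_l)\big].
\]
If $i<j$ are consecutive cuts, no whole block lies strictly between them, so $j-i\leq2\ell$. Also $x$ and $y$ are constant on the sites $[i:j-1]$. Hence $z^i,z^j$ form an $(i,j)$-move. Write $H_{ij}=H(z^i,z^j)$. By telescoping and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq: CS}
(f(x)-f(x^I))^2\leq2W\sum_{(i,j)}\Big[\frac{(f(z^i)-H_{ij})^2}{w_i}+\frac{(f(z^j)-H_{ij})^2}{w_j}\Big],
\end{equation}
where the sum is over pairs of consecutive cuts.

We insert \eqref{eq: CS} into Lemma~\ref{lem: swap}. It is enough to treat the first term in the bracket. Indeed, reverse the order of the sites and exchange $x$ and $y$ on $I$. This preserves probability, the configurations $z^l$, the cuts and their weights, and it turns the second term into the first. The reversal transposes $d$, which changes neither $D$ nor $r$, and Lemma~\ref{lem: move} holds in either direction. By Lemma~\ref{lem: move}, the first term contributes at most a constant times
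\begin{equation}\label{eq: sum}
\eps^{-D}\,\Ex\sum_I\sum_{(i,j)}\frac{W}{w_i}\Big(\eps^{-e}v_i(z^i)+\sum_{l=i+1}^jv_l(z^i)\Big),
\end{equation}
where $e=(d_i(y)-d(y_{i-1},x_i))_+$. Put $\Lambda=\eps^D/\kappa$. Thus $\Lambda=\Delta^{-r}$ if $|\S|\geq3$, and $\Lambda=\eps^{-1}\geq\Delta^{-r}$ if $|\S|=2$. In view of \eqref{eq: v}, inequality \eqref{eq: goal} follows if, for all $z$ and $l$, the coefficient of $v_l(z)$ in the expectation in \eqref{eq: sum} is $O(\Lambda\pi(z))$.

\emph{Step 3: the load of one cut.} Fix a configuration $z$, a cell $i$ and states $a,b$. Define the \emph{load} of $(z,i,a,b)$ as the expectation of $W/w_i$ times the indicator of the following event: site $i$ belongs to a run, cell $i$ is a cut of this run, and
\[
z^i=z,\qquad x_{i-1}=a,\qquad y_i=b.
\]
On this event $y_{i-1}=z_{i-1}$ and $x_i=z_i$. So $(z,i,a,b)$ determines the type of the cut, its weight, the number $e$, and
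\[
\rho=d(y_{i-1},x_i)+d(x_{i-1},y_i)-d_i(x)-d_i(y).
\]
Let $\bar z$ equal $x$ on the sites $[\alpha:i-1]$ and $y$ elsewhere, so that $(\bar z_{i-1},\bar z_i)=(a,b)$. The pair $(z,\bar z)$ has the same runs as $(x,y)$, and hence determines $(x,y)$. By \eqref{eq: pi} and \eqref{eq: K},
\[
\pi(x)\pi(y)\asymp\Delta^{-\rho}\,\pi(z)\pi(\bar z).
\]
The terms of $W$ with $l\neq i$ do not change when $(x,y)$ is replaced by $(z,\bar z)$, and the term with $l=i$ is at most $2$. Apply Lemma~\ref{lem: meet} forwards from site $i$ and backwards from site $i-1$. Summing over the possible $\bar z$, we get
\[
\sum_{\bar z}\pi(\bar z)\,W\leq10\,\pi_i(a,b).
\]
For an end cut or a jump cut, $w_i\geq\pi_i(a,b)$. For a quiet cut, $w_i\geq\ell\pi_i(a,b)/2$, and cell $i$ is chosen with probability at most $2/\ell$. Therefore
\begin{equation}\label{eq: load}
\text{load}\lesssim\begin{cases}\Delta^{-\rho}\,\pi(z)&\text{for end cuts and jump cuts},\\ \Delta^{2-\rho}\,\pi(z)&\text{for quiet cuts}.\end{cases}
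\end{equation}
For an end cut $\rho=0$. For a jump cut $\rho\leq2D-1$, and equality requires a far edge, so $\rho\leq r$. For a quiet cut $\rho-2\leq2D-2\leq r$. Thus every load is $O(\Delta^{-r}\pi(z))$.

\emph{Step 4: summing the loads.} There are at most $|\S|^2$ pairs $(a,b)$, so summation over them costs a constant.

First consider the term $\eps^{-e}v_i(z^i)$ in \eqref{eq: sum}. If $e=0$, its coefficient is $O(\Lambda\pi(z))$ by Step~3. If $e>0$, the cut is not quiet and
\[
\rho+e=d(x_{i-1},y_i)-d_i(x)\leq D.
\]
For $|\S|\geq3$ this gives $\Delta^{-\rho}\eps^{-e}\leq\Delta^{-D}\leq\Lambda$. For $|\S|=2$ we have $\rho\leq0$ and $e=1$, so again $\Delta^{-\rho}\eps^{-e}\leq\Lambda$. By \eqref{eq: load}, the coefficient is $O(\Lambda\pi(z))$.

Now consider the inner sum in \eqref{eq: sum}. A cut $i$ contributes to the coefficient of $v_l(z)$ only if $l-2\ell\leq i<l$ and $z$ is constant on the sites $[i:l-1]$. At most one such $i$ has $z_{i-1}\neq z_i$, and it contributes $O(\Lambda\pi(z))$. For the others $y_{i-1}=x_i$. These cuts are not quiet, and the triangle inequality gives $\rho\leq0$. If $|\S|\geq3$, their total load is $O(\ell\pi(z))$, and $\ell\lesssim\Delta^{-1}\leq\Lambda$.

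It remains to treat these other cuts when $|\S|=2$. At a jump cut both $x$ and $y$ change state, so $\rho=-2$, and the total load of the jump cuts is $O(\ell\Delta^2\pi(z))=O(\pi(z))$. An end cut contributes only if $x=z$ and its run contains site $l-1$. There is at most one such run. Lemma~\ref{lem: meet}, applied in both directions from site $l-1$, bounds the total contribution of the end cuts by $8\pi(z)$. This proves \eqref{eq: goal}.
\end{proof}

A spectral gap alone does not give a bound from a given trajectory, because the initial jump times can survive any number of steps. We wait until they have all been discarded, and show that the law of the chain then has a bounded density. A similar device is used for Glauber dynamics, where one waits until every site has been updated; see for example \citet[Lemma 4.4]{Wang26}.

\begin{proposition}\label{pr: start}
Let $p(X|Y)>0$ and $h=|J(X)|$. Let $\mathcal R_t$ be the event $J(X_t)\cap J(X_0)=\emptyset$. There is $c_0>0$, depending only on $Q$ and $\lambda_0$, such that for all $t$ and all measurable sets $E$,
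\begin{gather}
\Pr(\mathcal R_t^c\,|\,X_0=X)\leq h(1-c_0\eps^D)^t,\label{eq: survive}\\
\Pr(X_t\in E,\mathcal R_t\,|\,X_0=X)\leq\frac{(\lambda t)^h}{p(X|Y)}\,\Pi(E).\label{eq: warm}
\end{gather}
\end{proposition}

\begin{proof}
Fix a jump time of the current trajectory. With probability $\gtrsim\eps^D$, stage (V) adds at least $D$ points to its cell $l$, so that $N_l\geq D+1$. Since $P=(1-q/\lambda)I+(q/\lambda)\bar P$, we may think of each step of the skeleton as being marked with probability $q/\lambda$. Marked steps follow $\bar P$ and unmarked steps are virtual. Condition on $T$ and on the new states $a,b$ at the ends of the cell, and put $d=d(a,b)$. By \eqref{eq: powers}, the marks in the cell are distributed, up to bounded factors, as independent marks conditioned on there being at least $d$ of them.

If at least $d$ points are marked, then among any $d+1$ given points there is one whose removal leaves at least $d$ marks. By the union bound,
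\[
\Pr({\rm Bin}(N_l,q/\lambda)\geq d)\leq(d+1)\Pr({\rm Bin}(N_l-1,q/\lambda)\geq d).
\]
So the fixed point is unmarked with conditional probability $\gtrsim(1-q)/(D+1)$. Hence each jump is discarded in one step with probability at least $c_0\eps^D$. A discarded time almost surely never returns, and \eqref{eq: survive} follows.

Let $t_1,\ldots,t_h$ be the jump times of $X$. Take $\zeta>0$ so small that the intervals $(t_i-\zeta,t_i]$ are disjoint, lie in $[\tmin,\tmax]$ and have no observation time in their interiors. Let $B_\zeta$ consist of the trajectories with the same successive states as $X$ and with the $i$th jump in $(t_i-\zeta,t_i]$ for each $i$. By \eqref{eq: density}, $\zeta^{-h}\Pi(B_\zeta)\to p(X|Y)$ as $\zeta\to0$.

Carry out the first $t$ stages (V) by thinning $t$ Poisson processes of intensity $\lambda$, independent of each other and of $X_0$. With probability at least $1-\lambda th\zeta$, none of them has a point in the above intervals. The law of the skeleton depends on $T$ only through $|T|$ and the numbers $|T\cap[\tmin,\tobs_j]|$. So on this event the chains started at $X$ and at any element of $B_\zeta$ can use the same virtual jumps and the same skeletons. They then lose corresponding initial jumps at the same steps, and coincide once all are lost. Writing $\Pr_\Pi$ for the stationary chain and using reversibility, we get
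\begin{align*}
\Pi(B_\zeta)\big[\Pr(X_t\in E,\mathcal R_t\,|\,X_0=X)-\lambda th\zeta\big]
&\leq\Pr_\Pi(X_0\in B_\zeta,X_t\in E,\mathcal R_t)\\
&=\Pr_\Pi(X_0\in E,X_t\in B_\zeta,\mathcal R_t)\\
&\leq\Pi(E)(\lambda t\zeta)^h.
\end{align*}
The last step holds because each of the $h$ intervals must contain a point of one of the $t$ Poisson processes. Dividing by $\Pi(B_\zeta)$ and letting $\zeta\to0$ gives \eqref{eq: warm}.
\end{proof}

Finally we construct data for which the sampler is slow. For $|\S|\geq3$ they admit two explanations: the process rests at a state $a$, or it oscillates along an edge as far from $a$ as possible. The posterior switches between the two about once in $\Delta^{-r/2}$ observations, and the sampler can only move a switching point by short steps, at rate about $\eps^D$.

\begin{proposition}\label{pr: slow}
Let $Q$ have symmetric support. There is $\Delta_0>0$, depending only on $Q$ and $\lambda_0$, with the following property. For $\Delta\leq\Delta_0$ there are data observed at times $\tau_l=l\Delta$, $l\in[0:n]$, and a function $f$ with $\Var f(Z)>0$, such that
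\[
\Ex\Var(f(Z)|N)\lesssim\kappa\Var f(Z).
\]
\end{proposition}

\begin{proof}
Take $\nu$ uniform. Any nonzero functions $\phi_l\geq0$ are proportional to likelihoods of binary observations, so we may choose them freely in \eqref{eq: pi}.

If $\S=\{a,b\}$, take $n=2$, force $Z_0=Z_2=a$, and choose $\phi_1$ so that $Z_1$ is uniform. Then $f=\Ind(Z_1=b)$ has variance $1/4$. It differs from $\Ind(N_1\geq1,N_2\geq1)$ only if $Z_1=a$ and both counts are positive. By \eqref{eq: excess}, $\Ex\Var(f|N)\lesssim\eps^2=\kappa$.

From now on $|\S|\geq3$. The distance $d$ is symmetric. Choose states with
\[
d(b,b')=1,\qquad d(a,b)=D,\qquad d(a,b')=r+1-D\geq1.
\]
If there is a far edge, it provides such states. Otherwise $D\geq2$, and we take $d(a,b)=D$ and let $b'$ follow $b$ on a shortest path to $a$. Let $\eta=\Delta^{r/2}$ and $n=\lceil1/\eta\rceil$. Allow only the states $\{a,b\}$ at even sites and $\{a,b'\}$ at odd sites. Call a cell a \emph{wall} if exactly one of its two ends is in state $a$.

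The restriction of $K_l$ to the allowed states is a positive $2\times2$ matrix. It can be written as $\left(\begin{smallmatrix}1&\eta_l\\ \eta_l&1\end{smallmatrix}\right)$ multiplied on both sides by positive diagonal matrices. Here, by \eqref{eq: K},
\[
\eta_l^2=\frac{K_l(a,b')K_l(b,a)}{K_l(a,a)K_l(b,b')}\asymp\Delta^r
\]
for odd $l$, and the same holds for even $l$ with $b$ and $b'$ interchanged. Choose the $\phi_l$ to cancel the diagonal matrices. Then $\pi(z)$ is proportional to the product of $\eta_l$ over the walls of $z$. So $Z_0$ is uniform on $\{a,b\}$, and the cells are walls independently, with probabilities $\eta_l/(1+\eta_l)\asymp\eta$. Define
\[
f=\sum_lF_l,\qquad F_l(z)=\Ind(z_l=z_{l+2}=a),
\]
where $l$ runs over the even numbers in $[3D:n-3D-2]$. Each of the two configurations without walls has probability $\gtrsim1$. On one of them $f=0$, and on the other $f\geq n/4$ if $\Delta_0$ is small. Hence $\Var f\gtrsim n^2\geq\Delta^{-r}$, and it remains to prove $\Ex\Var(f|N)\lesssim\eps^D$.

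Given $N$, the sequence $Z$ is a Markov chain. Let $x,y$ be conditionally independent copies of it. Since each site occurs in at most two terms $F_l$, Lemma~\ref{lem: swap} gives
\begin{equation}\label{eq: runs}
\Ex\Var(f|N)\leq2\sum_I|I|^2\,\Pr(I\text{ is a run},\ f(x)\neq f(x^I)).
\end{equation}
Let $B\supset I$ be an interval of sites in $[0:n]$, and let $u$ be a pattern of allowed states on $B$. Let $u^I$ be obtained by switching to the other allowed state at each site of $I$. For two patterns on $B$ put
\[
\Psi(u,u')=\Pr(Z_B=u)\prod_l\Pr(N_l\geq d_l(u')\,|\,Z_B=u),
\]
the product being over the cells with both ends in $B$. If $I$ is a run, $x^I$ has positive probability given $N$, so $N_l\geq d_l(x^I)$ for all $l$. Together with the exchange invariance in Lemma~\ref{lem: swap}, this gives
\begin{equation}\label{eq: Psi}
\Pr(I\text{ is a run},\ x_B=u)\leq\min\{\Psi(u,u^I),\Psi(u^I,u)\}.
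\end{equation}
Note that $\Pr(Z_B=u)$ is at most the product of $\eta_l$ over the walls of $u$.

\emph{Long runs, $|I|>2D$.} Let $B$ consist of $I$ and its neighbours in $[0:n]$, and bound the minimum in \eqref{eq: Psi} by the geometric mean. A cell joining $I$ to a neighbour is a wall of exactly one of $u,u^I$, and gives a factor $O(\eta^{1/2})$. A cell with both ends in $I$ is a wall of both patterns or of neither. In the first case it gives a factor $\eta_l$. In the second case one pattern equals $(a,a)$ there and the other has $d_l=1$. This gives a factor $(1-e^{-\eps})^{1/2}$, because
\[
\Pr(N_l=0\,|\,Z_{l-1}=Z_l=a)=e^{-\eps}/K_l(a,a)\geq e^{-\eps}.
\]
Let $\omega=\max_l\eta_l+(1-e^{-\eps})^{1/2}$. Then $\omega\lesssim\eps^{1/2}$, and $\omega\leq0.9$ if $\Delta_0$ is small. A pattern is determined by its first state and its walls. Summing over $u$, we see that $I$ is a run with probability $O(\omega^{|I|-1})$ if it contains site $0$ or $n$, and $O(\eta\,\omega^{|I|-1})$ otherwise. Since $n\eta\leq2$, long runs contribute to \eqref{eq: runs} at most a constant times
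\[
\sum_{s>2D}s^2\omega^{s-1}\lesssim\omega^{2D}\lesssim\eps^D.
\]

\emph{Short runs, $|I|\leq2D$.} If $f(x)\neq f(x^I)$, then $F_l(x)\neq F_l(x^I)$ for some $l$. The interval $B=[l-3D:l+3D+2]$ then contains $I$ and its neighbours. There are $O(n)$ choices of $(l,I,u)$. So it suffices to show that the minimum in \eqref{eq: Psi} is $O(\eta\eps^D)$ whenever $F_l(u)\neq F_l(u^I)$. By symmetry assume that $u_l=u_{l+2}=a$ and $u^I_m=b$ for some $m\in\{l,l+2\}$.

Consider the $D$ cells immediately to the right of site $m$. The sum of $d_j(u^I)$ over these cells is at least $D$, because $u^I$ either reaches $a$ from $b$ or changes state in each of them. If $u$ has no wall among these cells, then it equals $a$ throughout, and by \eqref{eq: excess} they give a factor $O(\eps^D)$ in $\Psi(u,u^I)$. The same holds for the $D$ cells to the left of $m$. We distinguish four cases.
\begin{itemize}
\item If $u$ has no wall, then $\Psi(u,u^I)\lesssim\eps^{2D}$. Also $u^I$ has two walls, so $\Psi(u^I,u)\lesssim\eta^2$. The geometric mean is $O(\eta\eps^D)$.
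\item If $u$ has one wall, one side of $m$ is free of walls, so $\Psi(u,u^I)\lesssim\eta\eps^D$.
\item If $u$ has two walls, they are not both adjacent to site $m$. Otherwise $u_{l+1}=b'$, and $u_l=u_{l+2}=a$ would force a third wall. So some cell $j$ adjacent to $m$ has $d_j(u)=0$, while $d_j(u^I)\geq1$. Hence $\Psi(u,u^I)\lesssim\eta^2\eps\leq\eta\eps^D$, because $\eta\leq\Delta^{D-1}$.
\item If $u$ has three or more walls, $\Psi(u,u^I)\lesssim\eta^3\leq\eta\eps^D$, because $r\geq D$.
\end{itemize}
Thus short runs also contribute $O(\eps^D)$ to \eqref{eq: runs}.
\end{proof}

\begin{proofmain}
(a) By Proposition~\ref{pr: gap} and $\kappa\leq\eps^D$, there is a constant $c_1>0$ such that $\chi=c_1\kappa$ satisfies $\chi\leq\min\{1-\gamma_*,c_0\eps^D\}$. Let $t=\lfloor m/2\rfloor$ and split the law of $X_t$ according to the event $\mathcal R_t$. By \eqref{eq: warm}, the part on $\mathcal R_t$ has a density whose squared norm in $L^2(\Pi)$ is at most $(\lambda t)^h/p(X|Y)$. The mass of the other part is bounded by \eqref{eq: survive}. Therefore
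\[
\Vert A^m(X,\cdot)-\Pi\Vert_{\rm tv}\leq he^{-\chi t}+e^{-\chi(m-t)}\Big(\frac{(\lambda t)^h}{p(X|Y)}\Big)^{1/2}.
\]
Since $t^h\leq h!\,\chi^{-h}e^{\chi t}$, the right side is at most
\[
e^{-\chi m/4}\Big[2h+\Big(\frac{h!}{p(X|Y)}\Big)^{1/2}\Big(\frac\lambda\chi\Big)^{h/2}\Big].
\]
As $e^{-\chi/4}\leq1-\chi/8$, we can take $c=c_1/8$.

(b) For $\Delta\leq\Delta_0$, the bound $1-\gamma_*\leq C\kappa$ follows from Proposition~\ref{pr: slow} and \eqref{eq: gap}, since $\Ex\Var(f|T)\leq\Ex\Var(f|N)$. For $\Delta>\Delta_0$ we have $\kappa\gtrsim1$, and it holds after enlarging $C$.

The last assertion follows by a standard argument for reversible chains \citep[cf.][]{RR97}. Suppose that the total variation bound holds with $\gamma$ and $M'$. If $f$ is bounded, has mean zero and vanishes outside a set on which $M'$ is bounded, then $\langle f,A^mf\rangle$ is at most a constant times $\gamma^m$. So the spectral measure of $f$ is carried by $[0,\gamma]$. Such functions are dense among the functions of mean zero in $L^2(\Pi)$, and hence $\gamma\geq\gamma_*$.
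\end{proofmain}

\begin{proofcor}
Only the upper bound for $\Delta\leq\Delta_0$ needs a proof. Let $n$, $f$ and $\phi_0,\ldots,\phi_n$ be as in Proposition~\ref{pr: slow}, and let $K=\exp(\Delta Q)$. Consider a stretch of $n+3$ consecutive positive observation times. Suppose that the two outer likelihood vectors are concentrated on $a$, and that the inner ones are proportional to
\[
\phi_0/K(a,\cdot),\ \phi_1,\ \ldots,\ \phi_{n-1},\ \phi_n/K(\cdot,a).
\]
Then the posterior law of the $n+1$ inner states is the law $\pi$ of Proposition~\ref{pr: slow}.

In general, the data outside the stretch only multiply the two outer likelihood vectors by positive vectors, whose entries have ratios at most $1/\min_{s,s'}K(s,s')$. So the law of the inner states is close to $\pi$, uniformly in the outside data, whenever the normalized likelihood vectors in the stretch are close to those above. The ratio $\Ex\Var(f|N)/\Var f$, with $N$ the counts in the $n$ inner cells, depends only on this law and is continuous at $\pi$. By \eqref{eq: gap}, there is a nonempty open set of $(n+3)$-tuples of normalized likelihood vectors whose occurrence in any such stretch forces $1-\gamma_*\leq2C\kappa$.

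Given the hidden trajectory, disjoint stretches fall in this set independently, with probabilities bounded away from zero. So almost surely one of them does, and the bound holds for every $k$ large enough to include it.
\end{proofcor}

\begin{thebibliography}{99}

\bibitem[{Berger et~al.(2005)}]{BKMP05}
Berger, N., Kenyon, C., Mossel, E., Peres, Y., 2005. Glauber dynamics on trees and hyperbolic graphs. Probab. Theory Related Fields 131, 311--340.

\bibitem[{Chazottes et~al.(2011)}]{CRV11}
Chazottes, J.-R., Redig, F., V\"ollering, F., 2011. The Poincar\'e inequality for Markov random fields proved via disagreement percolation. Indag. Math. 22, 149--164. arXiv:1012.2489.

\bibitem[{Diaconis and Stroock(1991)}]{DS91}
Diaconis, P., Stroock, D., 1991. Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Probab. 1, 36--61.

\bibitem[{Fearnhead and Sherlock(2006)}]{FS06}
Fearnhead, P., Sherlock, C., 2006. An exact Gibbs sampler for the Markov-modulated Poisson process. J. R. Stat. Soc. Ser. B 68, 767--784.

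\bibitem[{Galanis and \v{S}tefankovi\v{c}(2026)}]{GS26}
Galanis, A., \v{S}tefankovi\v{c}, D., 2026. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416.

\bibitem[{Hobolth and Stone(2009)}]{HS09}
Hobolth, A., Stone, E.A., 2009. Simulation from endpoint-conditioned, continuous-time Markov chains on a finite state space, with applications to molecular evolution. Ann. Appl. Stat. 3, 1204--1231.

\bibitem[{Jensen(1953)}]{Jen53}
Jensen, A., 1953. Markoff chains as an aid in the study of Markoff processes. Skand. Aktuarietidskr. 36, 87--91.

\bibitem[{Jerrum and Sinclair(1989)}]{JS89}
Jerrum, M., Sinclair, A., 1989. Approximating the permanent. SIAM J. Comput. 18, 1149--1178.

\bibitem[{Last and Penrose(2011)}]{LP11}
Last, G., Penrose, M.D., 2011. Poisson process Fock space representation, chaos expansion and covariance inequalities. Probab. Theory Related Fields 150, 663--690. arXiv:0909.3205.

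\bibitem[{Liu et~al.(1994)}]{LWK94}
Liu, J.S., Wong, W.H., Kong, A., 1994. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. Biometrika 81, 27--40.

\bibitem[{Miasojedow and Niemiro(2015)}]{MN15}
Miasojedow, B., Niemiro, W., 2015. Geometric ergodicity of Rao and Teh's algorithm for Markov jump processes. arXiv:1512.00736.

\bibitem[{Miasojedow and Niemiro(2017)}]{MN17}
Miasojedow, B., Niemiro, W., 2017. Geometric ergodicity of Rao and Teh's algorithm for Markov jump processes and CTBNs. Electron. J. Stat. 11, 4629--4648.

\bibitem[{Rao and Teh(2013)}]{RT13}
Rao, V., Teh, Y.W., 2013. Fast MCMC sampling for Markov jump processes and extensions. J. Mach. Learn. Res. 14, 3295--3320.

\bibitem[{Roberts and Rosenthal(1997)}]{RR97}
Roberts, G.O., Rosenthal, J.S., 1997. Geometric ergodicity and hybrid Markov chains. Electron. Commun. Probab. 2, 13--25.

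\bibitem[{van den Berg(1993)}]{vdB93}
van den Berg, J., 1993. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. Comm. Math. Phys. 152, 161--166.

\bibitem[{Wang(2026)}]{Wang26}
Wang, S., 2026. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159.

\bibitem[{Witsenhausen(1975)}]{Wit75}
Witsenhausen, H.S., 1975. On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 28, 100--113.

\bibitem[{Zhang and Rao(2021)}]{ZR21}
Zhang, B., Rao, V., 2021. Efficient parameter sampling for Markov jump processes. J. Comput. Graph. Statist. 30, 25--42. arXiv:1704.02369.

\end{thebibliography}

\end{document}
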